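# Estimating Mutual Information with Arbitrary Marginals: A Characterization and Near-Optimal Worst-Case Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Density ratio methods estimate mutual information (MI) from a model of the dependence alone. We determine when this is possible. Consider any Borel-parametrized model that specifies the density ratio up to a factor in each variable, contains independence, and leaves the marginals arbitrary. Over the laws whose ratio is at most $M\ge3$, MI can be estimated uniformly if and only if two fat-shattering dimensions are finite at every scale. These dimensions involve only the binary classification problems obtained by restricting one variable to two values. The same condition characterizes ratio estimation and independence testing, and it makes maximum likelihood density ratio estimation uniformly consistent for suitable basis functions.

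We also bound the error. If the likelihood ratio tests between any two conditional laws have VC dimension at most $D$ in each variable, the error is at most $\min\{1,\sqrt{M^3D^2/n}\}$ up to logarithmic factors. No smoothness or lower bound on the ratio is needed. For $M\ge4$ and $D\ge3$, this rate is optimal up to logarithmic factors in the worst case over such models. The estimators are not claimed to be computationally efficient.

## 1. Introduction

Feature selection, independent component analysis and representation learning all require a measure of dependence that can be computed from samples. The usual choice is *mutual information* (MI). For a pair $(X,Y)$ with law $P$ and marginals $\mu,\nu$, it is

$$I(P):=\int\log w\,\mathrm dP,\qquad w:=\frac{\mathrm dP}{\mathrm d(\mu\otimes\nu)}.$$

Suzuki et al. (2008) proposed to model only the *density ratio* $w$. Their method, Maximum Likelihood Mutual Information (MLMI), fits a non-negative combination of basis functions and normalizes it over all mismatched pairs of observations. They proved that the fitted ratio converges under a bracketing entropy condition.

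Conditions of this type are sufficient, but they leave the basic questions open. What must be known about the dependence if nothing is known about the marginals? Is there a model in which MI can be estimated although the ratio cannot? How many samples are needed?

In this paper, we answer these questions for models that contain independence and specify $w$ up to marginal factors. The answers depend only on binary problems: given that $Y$ equals $y$ or $y'$, decide from $X$ which it is, and likewise with the variables exchanged.

* For ratios bounded by $M\ge3$, MI is uniformly estimable exactly when these binary problems have bounded fat-shattering dimension at every scale. In that case MLMI, with suitable basis functions, estimates both MI and the ratio. It does so even if only the second moment of $\log w$ is bounded.
* If the decision regions of the binary problems have VC dimensions $v_X,v_Y$ and $w\le M$, the error is at most $\sqrt{M^3v_Xv_Y/n}$ up to logarithms. The ratio may be discontinuous, may vanish, and may range over an infinite-dimensional class.
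* In the worst case over models, the product of dimensions and the cube of $M$ are both necessary, up to logarithms.

The closest earlier result is that of Holzman et al. (2026), who characterize uniform estimation of the probabilities of a given family of events in a product space. We discuss it in Section 3.3.

## 2. Estimating MI from a Model of the Density Ratio

In this section, we define the model and its dimensions and state the results. Throughout, $C$ and $c$ are positive absolute constants whose values may change.

### 2.1 Formulation

We observe $n$ i.i.d. pairs $(X_i,Y_i)$ in $\mathcal X\times\mathcal Y$. Write $Q:=\mu\otimes\nu$ and $Pg:=\int g\,\mathrm dP$. A model is given by a family $\mathcal K$ of *kernels* $k:\mathcal X\times\mathcal Y\to[0,\infty)$.

**Assumption 1**

1. The spaces $\mathcal X,\mathcal Y$ are standard Borel. The family $\mathcal K=\{k_\theta\}$ is indexed by a standard Borel space, and $(\theta,x,y)\mapsto k_\theta(x,y)$ is Borel.
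2. The constant kernel $1$ belongs to $\mathcal K$.

This assumption is in force throughout. Let $\mathcal P$ be the set of all laws whose density ratio has the form

$$w(x,y)=a(x)\,k(x,y)\,b(y)\tag{1}$$

for some $k\in\mathcal K$ and Borel functions $a,b\ge0$. The factors $a,b$ allow the marginals to vary, as in the odds ratio models of Chen (2007). Let $\mathcal P_M$ consist of the laws in $\mathcal P$ with $w\le M$, and define the minimax error

$$R_n(M):=\inf_{\widehat I}\sup_{P\in\mathcal P_M}\mathbb E|\widehat I-I(P)|.$$

Ratio estimates are assessed by $H^2(g,g'):=Q(\sqrt g-\sqrt{g'})^2$. Put

$$P_ng:=\frac1n\sum_ig(X_i,Y_i),\qquad Q_ng:=\frac1{n(n-1)}\sum_{i\ne j}g(X_i,Y_j),$$

$$J_n(g):=P_n\log g-Q_ng+1.$$

Given basis functions, MLMI maximizes $P_n\log g$ over their non-negative combinations with $Q_ng=1$. Equivalently, it maximizes $J_n$ over all their non-negative combinations. The maximizer is $\widehat w$ and the maximum is $\widehat I$.

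### 2.2 Two-Point Dimensions

If $Y$ is restricted to two values $y,y'$, the posterior probability of $y$ belongs to the class

$$\Pi_{y,y'}:=\left\{x\mapsto\frac{k(x,y)}{k(x,y)+t\,k(x,y')}\ :\ k\in\mathcal K,\ t>0\right\}.$$

These functions are left undefined where the denominator is zero.

Points $x_1,\dots,x_N$ are *$\delta$-shattered* if there are levels $\lambda_i$ with the following property. For every $\sigma\in\{\pm1\}^N$, some $\pi$ in the class is defined at all the points and satisfies $\sigma_i(\pi(x_i)-\lambda_i)\ge\delta$ for all $i$ (Kearns and Schapire, 1994).

Let $d_X(\delta)$ be the supremum, over $y,y'$, of the sizes of sets $\delta$-shattered by $\Pi_{y,y'}$. Let $v_X$ be the supremum, over $y,y'$, of the VC dimension of the *decision regions*

$$\{x:k(x,y)>t\,k(x,y')\},\qquad k\in\mathcal K,\ t>0.$$

Define $d_Y$ and $v_Y$ symmetrically. Assumption 1.2 gives $d_X(\delta),d_Y(\delta)\ge1$ for $\delta<1/2$.

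### 2.3 Characterization and Convergence Bounds

All proofs are in the Appendix.

**Theorem 1** *The following are equivalent.*

*(a) $d_X(\delta)$ and $d_Y(\delta)$ are finite for every $\delta>0$.*

*(b) Finitely many basis functions can be built from part of the sample so that MLMI, run on the rest, satisfies for every $V<\infty$*

$$\sup_{P\in\mathcal P:\ P\log^2w\le V}\mathbb E\left[|\widehat I-I(P)|+H^2(\widehat w,w)\right]\to0.$$

*(c) $R_n(3)\to0$.*

*(d) Some estimator satisfies $\sup_{P\in\mathcal P_3}\mathbb EH^2(\widehat w,w)\to0$.*

*(e) For every $\epsilon>0$, some test with a fixed sample size separates the product laws from $\{P\in\mathcal P_3:I(P)\ge\epsilon\}$, with worst-case error probabilities summing to at most $1/2$.*

Thus, in these models, the density ratio approach gives uniform consistency whenever any approach does. To state the rate, define

$$\Delta_n(M):=\sup_{0<\delta\le1/4}\min\left\{\delta^2,\ \delta\sqrt{\frac{M^3d_X(\delta)\,d_Y(\delta)}n}\right\}.$$

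**Theorem 2** *For all $M\ge2$ and $n\ge1$,*

$$R_n(M)\le C\log^8(Mn)\,\Delta_n(M).$$

**Corollary 3** *For all $M\ge2$ and $n\ge1$,*

$$R_n(M)\le C\log^8(Mn)\min\left\{1,\sqrt{M^3v_Xv_Y/n}\right\}.$$

**Theorem 4** *(i) Let $D_X,D_Y$ be non-increasing functions from $(0,1/4]$ to the positive integers. For every $n$ there is a model with $d_X\le CD_X$ and $d_Y\le CD_Y$ on $(0,1/4]$ such that*

$$R_n(2)\ge c\sup_{0<\delta\le1/4}\min\left\{\delta^2,\ \delta\sqrt{D_X(\delta)D_Y(\delta)/n}\right\}.$$

*If $D_X,D_Y$ are constant, the model also has $v_X\le CD_X$ and $v_Y\le CD_Y$.*

*(ii) For all $M\ge4$ and $D\ge3$ there is a model with $v_X,v_Y\le D$ such that, for all $n\ge2$,*

$$R_n(M)\ge c(\log n)^{-9}\min\left\{1,\sqrt{M^3D^2/n}\right\}.$$

For example, fix $M$ and suppose that $d_X(\delta)=O(\delta^{-\gamma_X})$ and $d_Y(\delta)=O(\delta^{-\gamma_Y})$. Up to logarithms, the worst-case rate is $n^{-1/2}$ when $\gamma_X+\gamma_Y\le2$, and $n^{-2/(2+\gamma_X+\gamma_Y)}$ otherwise.

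### 2.4 Construction of the Basis Functions

The basis functions are built from unpaired observations. First, we divide each kernel by weighted sums of a few of its own rows and columns. This removes the factors $a,b$, and it makes every row and column of the result a function of a few two-point likelihood ratios. About $M\log n$ such *anchors* are needed in each variable.

Second, we list the possible shapes of a sample of rows, and extend each choice to the whole space by learning along the columns. Under the conditions of Theorem 2, one member of the resulting list approximates $w$ after a correction of its marginal factors. The estimator is the largest value of $J_n$ on the corrected list.

The two sets of anchors contribute two factors of $M$. The third arises because a set of $Q$-measure $\eta$ can have $P$-measure $M\eta$. The final maximization costs no further factor, because $Q_n$ uses all mismatched pairs (Lemma 9).

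## 3. Relation to Existing Results

In this section, we compare the results with earlier work and credit the tools that we use.

### 3.1 Density Ratio Estimators

Suzuki et al. (2008) obtain the Hellinger rate $n^{-1/(2+\gamma)}$, plus an approximation term, for bounded ratios and bracketing exponent $\gamma<2$. Nguyen et al. (2010) and Holzmann and Meister (2026) obtain root-$n$ estimates of the Kullback–Leibler divergence when the smoothness of the ratio exceeds half the dimension. Keziou and Regnault (2015) study parametric ratio models for MI, and Lang et al. (2026) use neural exponential tilt models.

These works give sufficient conditions on the ratio as a function of the whole observation. Theorem 1 gives a necessary and sufficient condition that involves one variable at a time. It uses the product form of $Q$, and it fails for two-sample divergences (Section 4(c)).

### 3.2 Estimators for Smooth Densities

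If the densities are smooth and bounded below, higher-order corrections give faster rates than plug-in estimation (Birgé and Massart, 1995; Kandasamy et al., 2014). Theorem 4 concerns the hardest model with given dimensions. It does not exclude such improvements for particular models.

### 3.3 Learning in Product Spaces

Livni and Mansour (2019) showed that VC dimension along axis-parallel lines controls uniform estimation under product measures. Coregliano and Malliaris (2025) relate this dimension to a packing property. Holzman et al. (2026) extend uniform estimation to laws that are uniformly absolutely continuous with respect to the product of their marginals. They discretize on a sample grid and then use fresh paired data, and we follow this two-stage plan.

Those results concern a given class of sets or finite-valued functions. Here the target is a nonlinear functional of an unknown ratio. The ratio contains unrestricted factors $a,b$, the hypothesis controls only quotients of pairs of lines, and these quotients may be undefined.

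### 3.4 Discussion

Lemma 5 is the counting argument of Alon et al. (1997), stated for a general alphabet. Lemma 7 combines the halving algorithm with sample compression (Littlestone and Warmuth, 1986), following Moran and Yehudayoff (2016), Hanneke et al. (2019) and Alon et al. (2021).

Lemma 9 compares $J_n$ with the permutation likelihood (Kalbfleisch, 1978), using a weighted form of the inequality of Brègman (1973); see also Huber and Law (2008). The proof of Theorem 4(ii) combines moment matching, as in Wu and Yang (2016), with a graph of small codegree in the style of Füredi (1996).

## 4. Examples

**(a) Monotone likelihood ratios.** For positive, totally positive kernels on $\mathbb R^2$, the decision regions are half-lines. Corollary 3 gives the rate $n^{-1/2}$, up to logarithms, for bounded ratios. The same holds whenever each decision region is a union of boundedly many intervals. This includes indicator kernels of convex sets.

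**(b) Linear decision boundaries.** If the decision regions are half-spaces in $\mathbb R^p$ and $\mathbb R^q$, the error is at most $\sqrt{M^3pq/n}$ up to logarithms. Examples are $k=\exp(x^\top Ay)$ and $k=\kappa(u^\top x,v^\top y)$, with unknown directions and an unknown positive, totally positive link $\kappa$.

**(c) The basis must be restricted.** We adapt an example of Holzman et al. (2026). Let $k=1+\mathbf 1_F$, where $F\subset[0,1]^2$ is finite and meets each axis-parallel line at most once. Then $v_X,v_Y\le3$. For independent uniform variables, taking $F$ to be the sample gives $J_n(k)=\log2$, although $I=0$. Maximizing $J_n$ over the whole model is therefore inconsistent.

The two-sample problem is impossible in this model. Put the reference measure on $N\gg n^2$ diagonal points and let $F$ be a random half of them. By the birthday bound, the reweighted law cannot be distinguished from the reference law, although their divergence is a positive constant.

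**(d) Assumption 1.2 is needed.** Let $k(x,y)=\mathbf 1\{y=u(x)\}$ with $u:\mathbb N\to\{0,1\}$ arbitrary. Then $d_X(1/4)=\infty$, but MI equals the entropy of $Y$ and is easy to estimate.

## 5. Conclusions

For ratio models with free marginal factors that contain independence, we characterized uniform estimability of MI over bounded ratios by two-point classification problems. We also found the worst-case error, up to logarithms, in terms of their dimensions. The lists of basis functions can be exponentially large. It remains open which models admit comparable guarantees in polynomial time.

## Appendix: Proofs

Let $[z]_B$ denote $z$ clipped to $[-B,B]$, with $\log0=-\infty$. Put $J(g):=P\log g-Qg+1$ and

$$\mathcal E(g):=I-J(g)=Q[w\log(w/g)-w+g].$$

Comparing $z\log z-z+1$ with $(\sqrt z-1)^2$ gives

$$H^2(g,w)\le\mathcal E(g),\qquad \mathcal E(g)\le C(\log T)\,H^2(g,w)\quad\text{if }w/g\le T\text{ and }T\ge2.\tag{2}$$

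Ties are broken by a fixed ordering. The constructions use $\mathcal K$ only through the sets of rounded vectors that it realizes at finitely many points. Each such realization event is a projection of a Borel set, so all our estimators are universally measurable.

### Auxiliary Results

Consider words of length $N$ over an alphabet of at most $q$ letters, in which some unordered pairs of distinct letters are called *far*. A *cube* of dimension $j$ in a set $F$ of words consists of $j$ positions, with a far pair at each, such that all $2^j$ combinations occur in $F$.

**Lemma 5** *Suppose that $F\ne\emptyset$ and that any two distinct words of $F$ have far letters in some position. Then $F$ has a cube of dimension at least $\log_2|F|/\log_2^2(2Nq^2)$.*

*Proof.* Let $L=2Nq^2$, and let $t(F)$ count the cubes, including the empty one. We show $t(F)\ge|F|^{1/\log_2L}$ by induction. The case $|F|=1$ is clear.

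Otherwise, form at least $|F|/3$ disjoint pairs of words. At least $|F|/L$ of these pairs show the same far pair $\{a,b\}$ at the same position $i$. Let $F_a,F_b$ be the sets of words with these letters at $i$. Their cubes are cubes of $F$ that do not use $i$. A cube common to both extends by $i$ to a further cube. Hence

$$t(F)\ge t(F_a)+t(F_b)\ge2(|F|/L)^{1/\log_2L}=|F|^{1/\log_2L}.$$

There are at most $(1+Nq^2)^j\le L^j$ cubes of dimension at most $j$, and the claim follows. ■

Fix $B\ge1$ and anchors $\xi_1,\dots,\xi_r\in\mathcal X$ and $\zeta_1,\dots,\zeta_r\in\mathcal Y$. Let $\mathcal F$ be the class of functions

$$f(x,y)=\left[\log\frac{k(x,y)}{R(x)S(y)}\right]_B,\qquad R(x)=\sum_l\beta_lk(x,\zeta_l),\quad S(y)=\sum_l\alpha_lk(\xi_l,y),$$

where $k\in\mathcal K$ and $\alpha_l,\beta_l>0$. The domain of $f$ is the rectangle $\{R>0\}\times\{S>0\}$. In the next three statements, $0<\delta\le1$, $1\le m\le n$, and $\Lambda:=B+\log(2nr/\delta)$.

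**Lemma 6** *Fix $y$ and $x_1,\dots,x_m$. The set of vectors $(f(x_i,y))_{i\le m}$, over all $f\in\mathcal F$ defined at these points, contains a sup-norm $\delta$-net of log-cardinality at most $Cr\,d_X(\delta/50)\Lambda^3$.*

*Proof.* Define

$$u_l(x):=\log\frac{\beta_lS(y)k(x,\zeta_l)}{k(x,y)}\in[-\infty,\infty],$$

leaving $0/0$ undefined. Then $f(x,y)=-[\log\Sigma]_B$, where $\Sigma$ is the sum of the defined terms $e^{u_l(x)}$. Let $B'=B+\log(4r/\delta)$.

*Step 1: Separation of $f$ forces separation of some $u_l$.* Suppose that $f'(x,y)>f(x,y)+\delta$, and use primes for the quantities belonging to $f'$. Since $f'>-B$, all $u_l'$ are defined and less than $B$. We claim that $[u_l]_{B'}>[u_l']_{B'}+\delta/2$ for some defined $u_l$.

If not, every defined $u_l$ is at most $\max(u_l',-B')+\delta/2$. Therefore

$$\Sigma\le e^{\delta/2}\left(\Sigma'+\delta e^{-B}/4\right)\le e^\delta\max(\Sigma',e^{-B})=e^{\delta-f'}.$$

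This gives $f\ge f'-\delta$, a contradiction.

*Step 2: Counting.* Take a maximal set of vectors at mutual distances greater than $\delta$. It is a $\delta$-net. Encode each vector by a word with positions $(i,l)$. The letter is $[u_l(x_i)]_{B'}$ rounded down to a multiple of $\tau=\delta/8$, or $*$ if undefined. Two numerical letters are far if they differ by at least $3\tau$. By Step 1, Lemma 5 applies, with $mr$ positions and at most $CB'/\delta$ letters.

At each position of a cube there is a level $\lambda\in[-B',B']$ such that one letter forces $u_l(x_i)\le\lambda-\tau$ and the other forces $u_l(x_i)\ge\lambda+\tau$. Group the positions by $l$ and by the integer $j$ nearest to $\lambda$. There are at most $CrB'$ groups.

The functions $1/(1+e^{u_l-j})$ belong to $\Pi_{y,\zeta_l}$, and the logistic function has slope at least $0.19$ on $[-1,1]$. Each group is therefore $(\delta/50)$-shattered. So cubes have dimension at most $CrB'd_X(\delta/50)$, and Lemma 5 gives the bound. ■

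**Lemma 7** *Let $\mathcal G$ be a class of partial functions into $[-B,B]$. Suppose that on any sequence of at most $m$ points, the members defined at all of them contain a $\delta$-net of size at most $2^h$, where $h\ge1$ is an integer. Put $L=Ch\Lambda^2$. There is a learner that maps $m$ points with labels in $\mathbb R\cup\{*\}$ to a total function $\widehat f$, with two properties.*

*(i) For fixed points, it has at most $e^L$ possible outputs.*

*(ii) Let $f\in\mathcal G$ have domain $A$. Let the points be i.i.d. from $\mu$, labelled by a fixed function $z$ on $A$ and by $*$ elsewhere. Then*

$$\mathbb E\,\mu\{x\in A:|\widehat f-f|>4\delta\}\le8\mu\{x\in A:|z-f|>\delta\}+L/m.$$

*Proof.* If $L\ge m$, output zero. Otherwise let $s=4h$, and let $p$ be the least odd integer exceeding $8\log m$. For $C$ large, $sp\le m/2$. Write $\bar f$ for $f$ rounded down to a multiple of $\delta$.

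*Step 1: Weak predictors.* Given $s$ points, consider the rounded vectors of the members of $\mathcal G$ defined at all of them. Choose a smallest $\delta$-net $W$ among these vectors. Then $|W|\le2^h$.

Predict the $t$-th label by a median of the $t$-th coordinates of those members of $W$ that are within $\delta$ of all earlier labels. Predict zero if there are none. If the points lie in $A$ and the labels are given by $\bar f$, one member always survives. Each error greater than $\delta$ removes at least half of the survivors, so there are at most $h$ such errors.

A *weak predictor* is described by $s$ sample indices, a position $t$, and $t-1$ rounded labels. It maps $x$ to the above prediction for the sequence whose $t$-th point is replaced by $x$.

Take any distribution on the sample points in $A$. Draw the $s$ points and $x$ independently from it, draw $t$ uniformly, and use the labels $\bar f$. The modified sequence is again i.i.d., so the prediction differs from $f(x)$ by more than $2\delta$ with probability at most $h/s=1/4$.

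*Step 2: A short list.* By the minimax theorem, some random weak predictor has this failure probability at most $1/4$ at every sample point in $A$. The median of $p$ independent copies fails at a given point with probability at most $e^{-p/8}<1/m$. Hence some median of $p$ weak predictors is within $2\delta$ of $f$ at all sample points in $A$. For $C$ large, there are at most $e^{L/4}$ descriptions of medians of $p$ weak predictors.

*Step 3: Selection.* Output the median with the fewest numerical labels at distance more than $3\delta$ from it. This gives (i). Let $N$ count the sample points in $A$ with $|z-f|>\delta$. By Step 2, $|\widehat f-f|>4\delta$ at no more than $2N$ sample points in $A$.

For a fixed description $g$, let $e_g$ be the measure of $\{x\in A:|g-f|>4\delta\}$, and let $N_g$ be the number of sample points in that set. Conditioning on the at most $m/2$ points used by $g$ gives $\mathbb E\exp(me_g/4-N_g)\le1$. By Jensen's inequality,

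$$\mathbb E\max_g(me_g/4-N_g)\le L/4.$$

Thus $\mathbb Ee_{\widehat f}\le(8\,\mathbb EN+L)/m$, which is (ii). ■

**Proposition 8** *Let $L_X\ge Cr\,d_X(\delta/800)\Lambda^5$ and $L_Y\ge Cr\,d_Y(\delta/800)\Lambda^5$. From independent samples $x_1,\dots,x_m\sim\mu$ and $y_1,\dots,y_n\sim\nu$, one can build a list of at most $e^{2mL_Y}$ functions with the following property. For every $f\in\mathcal F$, some sample-dependent member $\widehat f$ satisfies*

$$\mathbb E\,Q\{(x,y)\in\operatorname{dom}f:|\widehat f-f|>\delta\}\le L_X/m+8L_Y/n.$$

*Proof.* Lemmas 6 and 7, and their symmetric versions, give a learner on each row at scale $\delta/16$ and on each column at scale $\delta/4$.

For each $i\le m$, choose $\phi_i$ to be either the constant $*$ or a possible output of the learner on row $x_i$ with points $y_1,\dots,y_n$. For each $y$, run the learner on column $y$ with labelled points $(x_i,\phi_i(y))$. This defines a function of $(x,y)$. The list consists of the at most $(1+e^{L_Y})^m$ functions so obtained.

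Let $f$ have domain $A\times A'$. For $x\in A$, let $\widetilde f(x,\cdot)$ be the output of the row learner given the exact labels $f(x,y_j)$, with $*$ when $y_j\notin A'$. Lemma 7 and Fubini's theorem give

$$\mathbb E\,Q\{(x,y)\in A\times A':|\widetilde f-f|>\delta/4\}\le L_Y/n.$$

Choose $\phi_i=\widetilde f(x_i,\cdot)$ if $x_i\in A$, and $\phi_i=*$ otherwise. The function $\widetilde f$ does not depend on $x_1,\dots,x_m$. For each $y\in A'$ we may therefore apply Lemma 7 with $z=\widetilde f(\cdot,y)$. Integrating over $y$ completes the proof. ■

We apply the proposition conditionally on anchors drawn independently from $\mu$ and $\nu$. Put

$$\rho(x):=\frac1r\sum_lw(x,\zeta_l),\qquad\sigma(y):=\frac1r\sum_lw(\xi_l,y).$$

Almost every row and column of $w$ integrates to one, so $a,b>0$ almost everywhere in (1). Take $\alpha_l=a(\xi_l)/r$ and $\beta_l=b(\zeta_l)/r$. Then $\rho=aR$ and $\sigma=bS$. Up to null sets, $\mathcal F$ therefore contains

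$$f^\circ=\left[\log\frac w{\rho\sigma}\right]_B\quad\text{on }\{\rho>0\}\times\{\sigma>0\}.\tag{3}$$

**Lemma 9** *Let $n,T\ge2$ and $w\le T$. For a fixed list of $N$ functions with values in $[1/n,T]$,*

$$\mathbb E\left|\max_gJ_n(g)-I\right|\le\min_g\mathcal E(g)+\frac{\log N}n+\frac{CT\log n}{\sqrt n}.$$

*Proof.* Each $J_n(g)$ has mean $I-\mathcal E(g)$ and standard deviation at most $C(T+\log n)/\sqrt n$. This bounds the negative part of the error.

For the positive part, let

$$Z(g):=\frac1{n!}\sum_\pi\prod_ig(X_i,Y_{\pi(i)}),$$

where $\pi$ ranges over permutations. Brègman's inequality states that a zero-one matrix with positive row sums $r_i$ has permanent at most $\prod_i(r_i!)^{1/r_i}$. From $r!\le e\sqrt r(r/e)^r$ we get $(r!)^{1/r}\le(r+2+\log n)/e$ for $1\le r\le n$. So every zero-one matrix of order $n$ has permanent at most $\prod_i\{(r_i+2+\log n)/e\}$.

Apply this to a matrix of independent Bernoulli entries with means $g(X_i,Y_j)/T$, and take expectations. Since $n!\ge(n/e)^n$,

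$$Z(g)\le\prod_i\frac{\sum_jg(X_i,Y_j)+T(2+\log n)}n\le\exp\{n(Q_ng-1)+T(3+\log n)\}.$$

With $p_g:=\prod_ig(X_i,Y_i)/Z(g)$, this says that $nJ_n(g)\le\log p_g+T(3+\log n)$.

Under $Q^n$, permuting the $Y_i$ preserves the law, so $p_g$ has mean one. Under $P^n$, the variable $U:=\sum_gp_g/\prod_iw(X_i,Y_i)$ therefore has mean at most $N$. Hence $\mathbb E(\log U)_+\le\log(1+N)$, and

$$\mathbb E\left(\max_gJ_n(g)-P_n\log w\right)_+\le\frac{\log(1+N)+T(3+\log n)}n.$$

Finally, $\mathbb E|P_n\log w-I|\le\sqrt{P\log^2w/n}\le CT/\sqrt n$. ■

### Proof of Theorem 1

*Step 1: (a) gives good basis functions.* Fix $V,\epsilon>0$, and suppose that $P\log^2w\le V$. All choices below depend only on $V$, $\epsilon$ and the model.

Let $w_B=\exp([\log w]_B)$. Considering the sets $\{w<e^{-B}\}$ and $\{w>e^B\}$ gives $\mathcal E(w_B)\le e^{-B}+V/B$. Choose $B$ to make this at most $\epsilon/2$. If $|f|\le B$, then for every $t>1$,

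$$|\mathcal E(e^f)-\mathcal E(w_B)|\le(t+e^B)\,Q|f-[\log w]_B|+2BV/\log^2t.\tag{4}$$

Splitting $w$ at level $t$ also gives

$$\mathbb E\,\mu|\rho-1|\le\sqrt{t/r}+2V/\log^2t,$$

and likewise for $\sigma$. Given $\delta>0$, we can thus choose $r$ with $\mathbb E\,Q\{|\log\rho\sigma|>\delta\}\le\delta$.

Apply Proposition 8 to (3), with sample sizes $\lceil\sqrt{n_0}\rceil$ and $n_0$. By (a), its error bound is at most $\delta$ for large $n_0$. After clipping the list to $[-B,B]$, one member satisfies

$$\mathbb E\,Q|\widehat f-[\log w]_B|\le(2+4B)\delta.$$

In (4), choose first $t$ large and then $\delta$ small. This gives $\mathbb E\,\mathcal E(e^{\widehat f})\le\epsilon$. The basis functions are the exponentials of the clipped list.

*Step 2: (a) implies (b).* The number of basis functions is bounded independently of $P$ and $n$. The MLMI solution is a convex combination of them multiplied by a scalar in $[e^{-B},e^B]$. Functions of this form take values in $[e^{-2B},e^{2B}]$, and their sup-norm covering numbers are bounded independently of $P$ and $n$.

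The expected supremum $\omega_n$ of $|J_n-J|$ over these functions therefore tends to zero uniformly in $P$. Since $J\le I$ and $\widehat w$ maximizes $J_n$,

$$\mathbb E|\widehat I-I|\le\epsilon+\omega_n,\qquad\mathbb EH^2(\widehat w,w)\le\epsilon+2\omega_n.$$

Letting $\epsilon\to0$ and $V\to\infty$ slowly enough with $n$ proves (b).

*Step 3: (b) implies (c) and (d), and each of these implies (e).* On $\mathcal P_3$ we have $P\log^2w\le2$, which gives (c) and (d). All product laws belong to $\mathcal P_3$. Under (c), threshold $\widehat I$.

Under (d), truncate $\widehat w$ at $3$ and compute $Q_n(\sqrt{\widehat w}-1)^2$ on a fresh sample. This estimates $H^2(w,1)$ uniformly. That quantity vanishes under independence and is at least $cI$ by (2).

*Step 4: (e) implies (a).* Fix $\delta\le1/2$, and let $n$ be the sample size of the test for $\epsilon=\delta^2/4$. Suppose that $\Pi_{y,y'}$ $\delta$-shatters $N$ points.

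Round the $2^N$ shattering functions down to multiples of $\tau=\delta/(20n)$. Call two values far if they differ by at least $\delta$. If $N$ is large enough in terms of $n$ and $\delta$, Lemma 5 and the pigeonhole principle give a cube on $20n^2$ points with the same far pair $a<b$ at every point.

Divide these points into couples. Independently for each couple, assign $(a,b)$ or $(b,a)$ with equal probabilities. Choose $\pi\in\Pi_{y,y'}$ with these rounded values. Let $X$ be uniform on the points, and let $Y=y$ with probability $\pi(X)$ and $Y=y'$ otherwise. This law has the form (1). Since $b$ and $1-a$ are at least $20\tau$,

$$w\le\max\left\{\frac{b+\tau}{b/2},\frac{1-a}{(1-a-\tau)/2}\right\}\le3.$$

Pinsker's inequality gives $I\ge2\operatorname{Var}\pi(X)\ge(\delta-\tau)^2/2\ge\delta^2/4$.

Rounding $\pi$ changes the law of the sample by at most $n\tau\le1/20$ in total variation. With probability at least $19/20$, no couple is sampled twice. On that event, the rounded mixture agrees with the product law in which $Y=y$ has probability $(a+b)/2$. The error probabilities of every test thus sum to at least $0.9$, a contradiction.

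Hence $d_X(\delta)<\infty$, and the same argument applies to $d_Y$. ■

### Proof of Theorem 2

Replacing $n$ by a constant multiple changes $\Delta_n$ by at most a constant factor, so we may use $7n$ pairs. Six blocks of size $n$ supply independent unpaired samples, and the seventh is used for $J_n$. The zero estimator has error at most $\log M$, and $\Delta_n\ge1/16$ when $n\le16M^3$. We may therefore assume $M^3<n$.

*Step 1: Choice of scales.* Let $r=\lceil8M\log n\rceil$, $B=\log(4n)$ and $\delta_j=2^{-j}$ for $j\ge0$. Put

$$L_{X,j}=CM\,d_X(\delta_j/800)\log^6n,$$

and define $L_{Y,j}$ likewise. Set

$$\kappa_j=\sqrt{ML_{X,j}L_{Y,j}/n},\qquad\Gamma=\sup_j\min(\delta_j^2,\delta_j\kappa_j).$$

Then $\Gamma\le C(\log n)^6\Delta_n(M)$, and it suffices to obtain error $C\Gamma\log^2n$.

If $\kappa_0>1$, then $\Gamma=1$ and the zero estimator suffices. Otherwise $r\le n$ and $M/\sqrt n\le\kappa_0\le\Gamma$. Let $j_*$ be the largest $j$ with $\kappa_j\le\delta_j$. Then

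$$j_*\le\log_2n,\qquad\delta_{j_*}^2\le4\Gamma,\qquad\delta_j\kappa_j\le\Gamma\quad(j\le j_*).$$

For $j\le j_*$, apply Proposition 8 to (3) at scale $\delta_j$, with $m_j=\lceil\delta_j\kappa_jn/L_{Y,j}\rceil$. The number inside the ceiling lies in $[1,n]$, and $\Lambda\le C\log n$. We obtain lists of log-cardinality at most $4n\Gamma$, with members $\widehat f_j$ such that

$$M\delta_j^2\,\mathbb E\,Q\{(x,y)\in\operatorname{dom}f^\circ:|\widehat f_j-f^\circ|>\delta_j\}\le\delta_j\kappa_j+8\delta_j^2\kappa_j^2\le9\Gamma.\tag{5}$$

*Step 2: Combining the scales.* Let $\bar\rho,\bar\sigma$ be $\rho,\sigma$ clipped to $[1/2,2]$. Put $u=w/(\bar\rho\bar\sigma)$, so that $u\le4w\le4M$. Let $\Omega$ be the rectangle on which neither clipping acts. Chernoff's inequality gives $\mathbb E\,Q(\Omega^c)\le4/n$. On $\Omega$ we have $e^{f^\circ}=\max(u,e^{-B})$.

Let $F_0=\widehat f_0$. For $j\ge1$, let $F_j$ be $\widehat f_j$ clipped to $[F_{j-1}-\delta_{j-1},F_{j-1}+\delta_{j-1}]$. Put $\widehat u=\min(e^{F_{j_*}},4M)$.

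Say that scale $j$ fails at a point if $|\widehat f_j-f^\circ|>\delta_j$ there. As long as no scale has failed, $|F_j-f^\circ|\le\delta_j$. If the first failure is at $j\ge1$, then $|F_{j_*}-f^\circ|\le6\delta_j$. Consequently, on $\Omega$,

$$(\sqrt{\widehat u}-e^{f^\circ/2})^2\le\begin{cases}CM\delta_j^2&\text{if the first failure is at }j\ge0,\\ Ce^{f^\circ}\delta_{j_*}^2&\text{if no scale fails.}\end{cases}$$

Since $Qu\le4$, inequality (5) gives

$$\mathbb EH^2(\widehat u,u)\le C\Gamma\log n.\tag{6}$$

*Step 3: Restoring the marginal factors.* Take $s=\lceil\sqrt n\rceil$ fresh points $y_l'\sim\nu$. Let $c_l$ be $\bar\sigma(y_l')$ rounded down to a multiple of $1/n$, and put

$$A(x)=\frac1s\sum_lc_l\widehat u(x,y_l'),\qquad A_0(x)=\frac1s\sum_l\bar\sigma(y_l')u(x,y_l').$$

The average $A_0(x)$ has mean $1/\bar\rho(x)$ and variance at most $4M/s$. The Euclidean triangle inequality gives

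$$(\sqrt A-\sqrt{A_0})^2(x)\le\frac1s\sum_l\left[4(\sqrt{\widehat u}-\sqrt u)^2+2u/n\right](x,y_l').$$

Let $1/\widehat\rho$ be $A$ clipped to $[1/2,2]$. By (6) and $M/\sqrt n\le\Gamma$,

$$\mathbb E\,\mu(\widehat\rho-\bar\rho)^2\le C\Gamma\log n.$$

Construct $\widehat\sigma$ symmetrically, and let $g=\widehat\rho\,\widehat\sigma\,\widehat u+1/n$. This function takes values in $[1/n,17M]$. Since $u\le4w$ and the rows and columns of $w$ integrate to one,

$$H^2(g,w)\le C\left[H^2(\widehat u,u)+\mu(\widehat\rho-\bar\rho)^2+\nu(\widehat\sigma-\bar\sigma)^2+1/n\right].$$

By (2), $\mathbb E\,\mathcal E(g)\le C\Gamma\log^2n$.

*Step 4: Selection.* Form $g$ for every choice of one member from each list in Step 1 and every choice of the $2s$ weights in $n^{-1}\mathbb Z\cap[0,2]$. The resulting list depends only on the model, $M$ and the unpaired samples. Its log-cardinality is at most

$$4(j_*+1)n\Gamma+2s\log(2n+1)\le Cn\Gamma\log n.$$

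Lemma 9, with $T=17M$, shows that $\widehat I=\max_gJ_n(g)$ has error at most $C\Gamma\log^2n$. ■

### Proof of Corollary 3

The levels of a $\delta$-shattered set lie in $[\delta,1-\delta]$. Round them down to multiples of $\delta$. The points with a common rounded level $\lambda$ are shattered by the sets $\{\pi>\lambda\}$, and these sets are decision regions. Thus $d_X(\delta)\le v_X/\delta$, and likewise $d_Y(\delta)\le v_Y/\delta$. Substitute these bounds in Theorem 2. ■

### Proof of Theorem 4

Both models include the constant kernel. Put

$$\phi(\theta):=\tfrac12\left[(1+\theta)\log(1+\theta)+(1-\theta)\log(1-\theta)\right]\ge\theta^2/2.$$

**Part (i).** Choose $\delta$ attaining at least half of the supremum. Write $D_1=D_X(\delta)$ and $D_2=D_Y(\delta)$, and assume by symmetry that $D_1\ge D_2$.

*Step 1: The model.* Let $p=2D_1+5$, and take

$$\mathcal X=\mathbb N\times\mathbb F_2^p\times\{\pm1\},\qquad\mathcal Y=\mathbb N\times(\mathbb F_2^{D_2}\setminus\{0\})\times\{\pm1\}.$$

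For $K\ge1$, a permutation $\pi$ of $\{1,\dots,K\}$, and matrices $A_i\in\mathbb F_2^{p\times D_2}$, define

$$k((i,u,s),(j,v,s'))=1+\delta\,\mathbf 1\{i\le K,\ j=\pi(i)\}\,ss'(-1)^{u^\top A_iv}.$$

A fixed column has at most $N2^p+1$ restrictions to $N$ given points. For a fixed kernel and fixed levels, varying $t$ produces at most $N+1$ sign patterns. Shattering $N$ points, in either sense, therefore requires $2^N\le(N+1)^34^p$. Hence $d_X,v_X\le CD_1$. Similarly, $d_Y,v_Y\le CD_2$.

Each posterior function has oscillation at most $\frac12\log\frac{1+\delta}{1-\delta}<2\delta$. So $d_X(\delta'),d_Y(\delta')\le1$ for $\delta'\ge\delta$. By monotonicity of $D_X,D_Y$, the required dimension bounds hold at all scales.

*Step 2: Indistinguishability.* Let $K=\lceil\delta\sqrt{2n/(D_1D_2)}\rceil$, and let $Q$ be uniform on $\{i,j\le K\}$. Each law $k\cdot Q$ has the same marginals as $Q$, ratio $k\le2$, and MI equal to $\phi(\delta)/K$.

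Draw $\pi$ and the $A_i$ independently and uniformly. Let $\psi(A)$ be the fraction of nonzero vectors $v$ with $Av=0$. For two independent draws,

$$Q[(k-1)(k'-1)]=\frac{\delta^2}{K^2}\sum_{i:\pi(i)=\pi'(i)}\psi(A_i-A_i').$$

A matrix of nullity $j$ has $\psi=(2^j-1)/(2^{D_2}-1)\le j/D_2$. A uniform matrix has nullity at least $j$ with probability at most $2^{-j(p-D_2)}$. Since $n\delta^2/K^2\le D_1D_2\log2$,

$$z:=\mathbb E\exp\{n\delta^2\psi(A)/K^2\}\le1+\sum_{j\ge1}2^{-j(p-D_1-D_2)}\le1+1/31.$$

The number $F$ of fixed points of a uniform permutation satisfies $\mathbb Ez^F=\sum_{j\le K}(z-1)^j/j!$. The $\chi^2$-divergence of the mixture of $n$-sample laws from $Q^n$ therefore satisfies

$$1+\chi^2=\mathbb E\left(1+Q[(k-1)(k'-1)]\right)^n\le\mathbb Ez^F\le e^{1/31}.$$

The total variation distance is less than $0.1$. Le Cam's two-point bound gives $R_n(2)\ge c\delta^2/K$, as required.

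**Part (ii).** Choose powers of two $q\ge2$ and $d\ge1$ with $M/4<q\le M/2$ and $(D-1)/4<d\le(D-1)/2$.

*Step 1: The model.* Let $\mathbb F$ be the field of order $qd$, and let $U$ be an additive subgroup of order $d$. In the group $G=\mathbb F\times(\mathbb F/U)$, put

$$S_0=\{(t,t^3+U):t\in\mathbb F\},\qquad S_1=U\times(\mathbb F/U).$$

Both sets have $qd=|G|/q$ elements. Moreover,

$$|S_0\cap(S_1+e)|=d\quad\text{for all }e,\qquad|S_0\cap(S_0+e)|\le2d\quad\text{for }e\ne0.\tag{7}$$

For the second bound, let $a$ be the first coordinate of $e$. If $a=0$, the intersection is empty. Otherwise $t^3+(t+a)^3$ is a quadratic in $t$, and it takes each value at most twice.

On $\mathcal X=\mathcal Y=\mathbb N\times G$, define

$$k((i,x),(j,y))=\begin{cases}q(1+\theta_{ixy})\mathbf 1_{S_0}(x+y),&i=j,\\ q\,\mathbf 1_{S_1}(x+y),&i\ne j,\end{cases}$$

with arbitrary parameters $\theta_{ixy}\in(-1,1)$.

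Fix two distinct columns. By (7), there are at most $2d$ rows in which both entries are positive and at least one depends on a parameter. On the other rows, the decision region depends only on whether $t<1$. Including the constant kernel, there are at most $2^{2d+1}+2$ regions. Two equal columns give at most three. Thus $v_X\le2d+1\le D$, and likewise $v_Y\le D$.

*Step 2: The laws.* Pair up the elements of $S_0$. For each pair $\{s,s'\}$, the entries of a diagonal block with $x+y\in\{s,s'\}$ split into squares

$$\{x,x+s+s'\}\times\{x+s,x+s'\}.$$

On a square $e$, use a parameter $\theta_e$ where $x+y=s$, and $-\theta_e$ where $x+y=s'$.

With uniform marginals on the first $K$ blocks, $k$ is a density ratio bounded by $2q\le M$. There are $N=Kq^3d^2/4$ squares, each of probability $1/(KN)$, and

$$I=\log q+\frac1{KN}\sum_e\phi(\theta_e).$$

Set $\ell=\lceil\log(10n)\rceil$ and $K=\lceil2\sqrt{n/(q^3d^2)}+6400\ell^6\rceil$. Then $KN\ge n$ and $N\ge6400\ell^6$.

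*Step 3: Two priors.* Let $\theta_e=\cos\omega_e$, where the $\omega_e$ are i.i.d. with density $(1\pm\cos2\ell\omega)/\pi$ on $(0,\pi)$. The two priors have equal moments of every order below $2\ell$.

The allocation of observations to squares has a law that does not depend on the parameters. Given this allocation, the likelihood is a polynomial whose degree in $\theta_e$ is the number of observations in $e$. The two mixtures therefore agree unless some square receives at least $2\ell$ observations. Their total variation distance is at most

$$N\binom n{2\ell}(KN)^{-2\ell}\le\frac n{(2\ell)!}\le0.1.$$

To separate the values of MI, use

$$\frac{\mathrm d}{\mathrm d\omega}\phi(\cos\omega)=-\sin\omega\,\log\cot(\omega/2),\qquad\log\cot(\omega/2)=2\sum_{j\ \mathrm{odd}}\frac{\cos j\omega}j.$$

It follows that the prior means of $KI$ differ by

$$\gamma=\frac2\pi\int_0^\pi\phi(\cos\omega)\cos2\ell\omega\,\mathrm d\omega=\frac1{\ell(4\ell^2-1)}.$$

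Under either prior, the standard deviation of $KI$ is at most $N^{-1/2}\le\gamma/20$. So $KI$ is within $\gamma/4$ of its mean with probability at least $0.96$.

Thresholding an estimator midway between the two means gives a test whose error probabilities sum to at least $0.9$. Under one of the priors, the estimator therefore errs by at least $\gamma/(4K)$ with probability at least $0.4$. Hence

$$R_n(M)\ge\frac c{K\ell^3}\ge c(\log n)^{-9}\min\left\{1,\sqrt{M^3D^2/n}\right\}.\qquad■$$
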